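# A Short Proof of the Linear Regression for Flux Observation from Biased Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pyrkin, Vedyakov, Ortega and Bobtsov showed that, if the flux and current of an electromechanical system obey a known quadratic relation, then nine filters driven by measurements with constant bias yield a regression that is linear in the flux and in some unknown constants. We give a short proof of this, their main result, with two misprints corrected. The proof uses the product rule twice and shows that the residual is exactly $(c_0+c_1t)e^{-\nu t}$, where $-\nu$ is the pole of the filters. For bounded signals and a persistently exciting regressor, we also prove their non-adaptive error bound, with the filter transient included. The excitation hypothesis of their adaptive observer turns out never to hold as printed. When the superfluous parameters are removed it can hold, but large scalar gains may then be destabilizing. A Kalman-type gain gives exponential convergence under this reduced hypothesis.

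## I. Introduction

Sensorless control of motors and magnetic bearings depends on reconstructing the magnetic flux from currents and voltages. Faraday's law supplies the derivative of the flux, but integrating it turns any sensor offset into a drift. A remedy is to use an algebraic relation between flux and current from which the mechanical coordinates are absent.

For the permanent magnet synchronous motor (PMSM), such a relation underlies the gradient observer of [2] and the filter-based designs discussed in [3], [4]. Pyrkin, Vedyakov, Ortega and Bobtsov [1] treated general quadratic relations and constant measurement biases. The statement they single out as their main result is a linear regression for the flux [1, Lemma 1], from which two observers are then built. Their proof differentiates the relation, filters it in two stages, and uses the Swapping Lemma [5] to extract the flux from the filters. The bias terms are expanded and regrouped at every stage.

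We know of no other proof of this lemma. Recent work obtains regressions for unbiased measurements, by repeated swapping for a magnetic bearing [6] and by polynomial lifting for the PMSM [7].

Our proof starts from a device of nonlinear Luenberger design [3], [4]: combine the filter states with the unknown flux into a scalar that obeys a first-order linear equation. For the unbiased PMSM, the first of our two scalars is essentially the one used there. The simplification is that the biased equations for these scalars never have to be solved. We apply $(d/dt+\nu)^2$ to both sides of the regression and find the same expression.

The contributions are as follows.

- **C1** A short proof of [1, Lemma 1], for the same systems and the same filters, with arbitrary initial conditions and the exact form of the residual. Two misprints are corrected (Remark 1).
- **C2** A self-contained account of the two observers, for bounded signals. We prove the non-adaptive bound under persistent excitation and show that the adaptive result is vacuous as printed. Its natural reduced form is false for a scalar gain, and true for a Kalman-type gain.

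Section II fixes the model, and Section III contains the main lemma and its entire proof. Observers are treated in Section IV and examples in Section V, followed by conclusions in Section VI. All references to [1] are to its arXiv version.

**Notation.** $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the induced norm and $\|\cdot\|_\infty$ the supremum over time. For a fixed $\nu>0$ we put
$$D:=\frac{d}{dt}+\nu .$$
Thus $D(f^\top g)=\dot f^\top g+f^\top Dg$, and $D^2f=0$ if and only if $f=(c_0+c_1t)e^{-\nu t}$ for constants $c_0,c_1$. A signal $\Phi$ is persistently exciting (PE) if, for some $T,\alpha>0$,
$$\int_t^{t+T}\Phi(s)\Phi^\top(s)\,ds\ge\alpha I\qquad\forall t\ge0 .$$

## II. Problem Formulation

### A. The class of systems

Let $\lambda\in\mathbb R^{n_E}$ be the flux, $q$ the mechanical position and $H_E(\lambda,q)$ the smooth magnetic energy. The current $i$ and the source voltage $u$ satisfy
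$$\dot\lambda=-Ri+Bu,\qquad i=\nabla_\lambda H_E(\lambda,q),\tag{1}$$
where $R$ and $B$ are known constant matrices. The mechanical equations are arbitrary, and enter only in the example of Section V-B.

### B. The observation problem

The flux is to be estimated from
$$i_m=i+\delta_i,\qquad u_m=u+\delta_u,\tag{2}$$
where $\delta_i,\delta_u$ are unknown constants. By (1),
$$\dot\lambda=y_m+\theta_m,\qquad y_m:=-Ri_m+Bu_m,\qquad\theta_m:=R\delta_i-B\delta_u .\tag{3}$$
The signal $y_m$ is known and the constant $\theta_m$ is not.

## III. Key Assumption and Main Lemma

### A. The admissible systems

**Assumption 1** ([1]). For known constants $Q_1,Q_2,Q_3,C,d$, flux and current satisfy
$$w(\lambda,i):=\lambda^\top Q_1\lambda+\lambda^\top Q_2i+i^\top Q_3i+C^\top i+d=0 .$$

Without loss of generality, $Q_1$ and $Q_3$ are symmetric. Introduce the known signals
$$y_a:=Q_2i_m,\qquad y_b:=\operatorname{col}(i_m,1),\qquad y_c:=i_m^\top Q_3i_m+C^\top i_m$$
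and the unknown constants
$$\theta_{y_a}:=-Q_2\delta_i,\qquad\theta_{y_b}:=\operatorname{col}(-2Q_3\delta_i,\ \delta_i^\top Q_3\delta_i-C^\top\delta_i).\tag{4}$$
Expanding $w(\lambda,i_m-\delta_i)=0$ gives two expressions for $W:=w(\lambda,i_m)$:
$$W=\lambda^\top Q_1\lambda+\lambda^\top y_a+y_c+d=-\theta_{y_a}^\top\lambda-\theta_{y_b}^\top y_b .\tag{5}$$

### B. The linear regression

With the abbreviation $\eta:=\nu\xi_4-\xi_2$, the filters of [1] are
$$\begin{aligned}
D\xi_1&=\nu y_m, & D\xi_2&=2\nu Q_1y_m-\nu^2y_a, & D\xi_3&=\nu y_b,\\
D\xi_4&=\xi_2+2Q_1y_m, & D\xi_5&=y_m^\top\xi_2+\nu^2y_c, & D\xi_6&=\eta,\\
D\xi_7&=\nu\xi_1, & D\xi_8&=\nu(y_b-\xi_3), & D\xi_9&=\nu\xi_5-\nu^2y_c+y_m^\top\eta .
\end{aligned}\tag{6}$$
The output, the regressors and the parameter vector are
$$y:=\xi_5-\nu y_c-\xi_9,\qquad\Phi_\lambda:=2\xi_2+\nu y_a-\nu\xi_4,$$
$$\Phi_\theta:=\begin{bmatrix}2\xi_6\\ \xi_1-\xi_7\\ \nu(y_b-\xi_3-\xi_8)\\ 1\end{bmatrix},\qquad
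\theta:=\begin{bmatrix}\theta_m\\ \theta_{y_a}\\ \theta_{y_b}\\ \frac2\nu\theta_m^\top Q_1\theta_m\end{bmatrix}.$$

**Lemma 1.** *Consider (1), (2) under Assumption 1. For every $\nu>0$ and all initial conditions of the system and of the filters, there are constants $c_0,c_1$ such that*
$$\dot\lambda=y_m+\theta_m,\qquad y=\Phi_\lambda^\top\lambda+\Phi_\theta^\top\theta+\epsilon,\qquad\epsilon(t)=(c_0+c_1t)e^{-\nu t}.\tag{7}$$

*Proof.* The first equation is (3). For the second, it suffices to show that $r:=y-\Phi_\lambda^\top\lambda$ and $\Phi_\theta^\top\theta$ have the same image under $D^2$.

The equations for $\xi_2$ and $\xi_4$ give
$$D\eta=2\nu Q_1y_m-\dot\xi_2=\nu(\xi_2+\nu y_a).\tag{8}$$
Write $r=z_1-z_2$, where
$$\begin{aligned}
z_1&:=\xi_5-\nu y_c-\lambda^\top(\xi_2+\nu y_a)=\xi_5-\lambda^\top\xi_2+\nu(\lambda^\top Q_1\lambda+d-W),\\
z_2&:=\xi_9-\lambda^\top\eta .
\end{aligned}$$
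Apply the product rule, using the second form of $z_1$ and $\dot\lambda-y_m=\theta_m$:
$$\begin{aligned}
Dz_1&=(y_m-\dot\lambda)^\top(\xi_2-2\nu Q_1\lambda)-\nu\dot W+\nu^2(y_c+\lambda^\top y_a+\lambda^\top Q_1\lambda+d-W)\\
&=\theta_m^\top(2\nu Q_1\lambda-\xi_2)-\nu\dot W,\\
Dz_2&=\nu\xi_5-\nu^2y_c-\lambda^\top D\eta+(y_m-\dot\lambda)^\top\eta=\nu z_1-\theta_m^\top\eta .
\end{aligned}$$
The last line says that $Dr=\dot z_1+\theta_m^\top\eta$. Hence, by (3) and (8),
$$D^2r=\frac{d}{dt}(Dz_1)+\theta_m^\top D\eta=2\theta_m^\top D\eta+2\nu\theta_m^\top Q_1\theta_m-\nu\ddot W.\tag{9}$$

On the other side, (6) gives $D(\xi_1-\xi_7)=\dot\xi_1$ and $D(y_b-\xi_3-\xi_8)=\dot y_b-\dot\xi_3$. Since $\dot y_m=\ddot\lambda$, one more application of $D$ yields
$$D^2\Phi_\theta=\operatorname{col}(2D\eta,\ \nu\ddot\lambda,\ \nu\ddot y_b,\ \nu^2).\tag{10}$$
By (5), the scalar product of (10) with $\theta$ is the right-hand side of (9). ∎

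**Remark 1.** Two misprints of [1] have been corrected. First, $\Phi_\lambda$ is printed there with $y_a$ in place of $\nu y_a$. The factor $\nu$ is present in the appendix of [1] until its last steps, and omitting it adds the generally non-decaying term $(\nu-1)y_a^\top\lambda$ to the residual. Second, the formulas (4) are printed with the sign of $\delta_i$ reversed.

**Remark 2.** No boundedness or excitation was used. Smoothness of $u$ is also unnecessary. The product rule is applied only to locally absolutely continuous functions. The later differentiations have constant coefficients, so they are valid for distributions.

For later use, (8) and (6) also give
$$\nu\Phi_\lambda=\dot\eta,\qquad D^2\eta=\nu^2(2Q_1y_m+\dot y_a),\qquad D^2\Phi_\lambda=\nu(2Q_1\ddot\lambda+\ddot y_a).\tag{11}$$

## IV. Robust Flux Observers

From now on $i$ and $u$ are bounded, as in [1], so the regressors are bounded too.

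### A. Non-adaptive observer

Put $\tilde\lambda:=\hat\lambda-\lambda$ and $\bar\delta:=|\operatorname{col}(\delta_i,\delta_u,|\delta_i|^2,|\delta_u|^2)|$.

**Proposition 1.** *In the setting of Lemma 1, let $i,u$ be bounded and let $\Phi_\lambda$ be PE with constants $T,\alpha$. For any $\Gamma=\Gamma^\top>0$, the observer*
$$\dot{\hat\lambda}=y_m+\Gamma\Phi_\lambda(y-\Phi_\lambda^\top\hat\lambda)$$
*satisfies*
$$|\tilde\lambda(t)|\le m_re^{-\rho_rt}\big(|\tilde\lambda(0)|+|c_0|+|c_1|\big)+\kappa\bar\delta\qquad\forall t\ge0 .\tag{12}$$
*The positive constants $m_r,\rho_r,\kappa$ depend only on the known constants of the model, on $\nu,\Gamma,T,\alpha$, and on bounds for the regressors.*

*Proof.* By (7),
$$\dot{\tilde\lambda}=-\Gamma\Phi_\lambda\Phi_\lambda^\top\tilde\lambda+b+\Gamma\Phi_\lambda\epsilon,\qquad b:=\Gamma\Phi_\lambda\Phi_\theta^\top\theta-\theta_m .$$
The homogeneous equation is handled by the classical argument (see [5]), which we recall. Let $x$ be a solution of it, let $e:=\Phi_\lambda^\top x$ and $M:=\|\Phi_\lambda\|_\infty$, and let $\|\cdot\|_2$ be the $L^2$ norm on $[t,t+T]$. On this interval $|x(s)-x(t)|\le\|\Gamma\|M\sqrt T\|e\|_2$, whence
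$$\sqrt\alpha\,|x(t)|\le\|\Phi_\lambda^\top(\cdot)\,x(t)\|_2\le(1+\|\Gamma\|M^2T)\|e\|_2 .$$
The function $V:=x^\top\Gamma^{-1}x$ obeys $\dot V=-2e^2$, so it loses a fixed fraction of its value on every such interval. The transition matrix is therefore bounded by a multiple of $e^{-\rho_r(t-s)}$, where we may take $0<\rho_r<\nu$.

The entries of $\theta$ are polynomials of degree at most two in the biases, without constant term. Hence $\|b\|_\infty$ is at most a constant times $\bar\delta$. Variation of constants gives (12). ∎

**Remark 3.** The transient $\epsilon$ is neglected in [1]. Setting $c_0=c_1=0$ in (12) gives the bound of [1, Proposition 1].

As in the proof given there, the biases affect $\kappa$ only through the excitation constants and the bounds for the regressors. Even this dependence disappears in the ultimate bound. Fix the plant trajectory, and let a superscript $0$ denote signals obtained with zero bias. By (10), (11) and $D\xi_6=\eta$,
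$$\Phi_\lambda-\Phi_\lambda^0\to0,\qquad(\Phi_\theta-\Phi_\theta^0)^\top\theta\to-\tfrac4\nu\theta_m^\top Q_1\theta_m .$$
Starting the proof at a sufficiently late time thus gives $\limsup|\tilde\lambda|\le\kappa_0\bar\delta$, with one $\kappa_0$ for all biases.

### B. Adaptive observer

Let $x:=\operatorname{col}(\lambda,\theta)$ and $\Psi:=\operatorname{col}(\Phi_\lambda,\Phi_\theta)$. Define the matrix $A$ by $Ax=\operatorname{col}(\theta_m,0)$, so that $A^2=0$ and $\|A\|=1$. Then (7) becomes
$$\dot x=Ax+\operatorname{col}(y_m,0),\qquad y=\Psi^\top x+\epsilon .$$
Consider the observer
$$\dot{\hat x}=A\hat x+\operatorname{col}(y_m,0)+K\Psi(y-\Psi^\top\hat x).\tag{13}$$
Its error $\chi:=\hat x-x$ obeys
$$\dot\chi=(A-K\Psi\Psi^\top)\chi+K\Psi\epsilon .\tag{14}$$
Proposition 2 of [1] asserts exponential convergence for $K=\gamma I$, provided that $\Psi$ is PE and $\gamma$ is large enough.

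**Proposition 2.** *The full vector $\Psi$ is never PE. Hence [1, Proposition 2] is true as printed, but vacuously.*

*Proof.* The last entry of $y_b$ is constant. By (10), the corresponding entry of $\Phi_\theta$ is annihilated by $D^2$, so it tends to zero. ∎

To obtain a statement with content, delete that entry and its parameter, which changes only $c_0$ and $c_1$. One may also delete parameters other than $\theta_m$ that are known to vanish, as is done in the simulations of [1]. We call the result a *reduced regression* and keep the symbols $x,\Psi,A$.

For reduced regressions the scalar-gain assertion is false, as Proposition 4 below shows. The argument in [1] rescales time by $\gamma$, but this changes the excitation constants, so its threshold for $\gamma$ itself depends on $\gamma$. Convergence is restored by the standard Kalman-type gain [8].

**Proposition 3.** *In the setting of Lemma 1, let $i,u$ be bounded and let the vector $\Psi$ of a reduced regression be PE. Fix $\sigma>0$ and use (13) with $K=S^{-1}$, where*
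$$\dot S=-\sigma S-A^\top S-SA+\Psi\Psi^\top,\qquad S(0)=S(0)^\top>0 .$$
*Then $S$ and $S^{-1}$ are bounded. For every $0<\rho_a<\min\{\sigma/2,\nu\}$ there is $m_a>0$ such that*
$$|\chi(t)|\le m_ae^{-\rho_at}\big(|\chi(0)|+|c_0|+|c_1|\big)\qquad\forall t\ge0 .$$

*Proof.* Since $e^{-A\tau}=I-\tau A$, for every vector $v$ we have
$$v^\top S(t)v=e^{-\sigma t}|S(0)^{1/2}(v-tAv)|^2+\int_0^te^{-\sigma\tau}\big[\Psi^\top(t-\tau)(v-\tau Av)\big]^2d\tau .$$
So $S$ is bounded and positive definite. Let $T,\alpha$ be the excitation constants, and put $c:=\|\Psi\|_\infty T^{3/2}$ and $L:=3c/\sqrt\alpha$. For $t\ge L+T$, let $N$ be the $L^2$ norm of the bracket on $[0,L+T]$. Restricting to $[0,T]$ and to $[L,L+T]$ gives, respectively,
$$\begin{aligned}
N&\ge\sqrt\alpha|v|-c|Av|,\\
N&\ge\sqrt\alpha|v-LAv|-c|Av|\ge2c|Av|-\sqrt\alpha|v| .
\end{aligned}$$
Twice the first inequality plus the second is $3N\ge\sqrt\alpha|v|$. Thus $S(t)\ge\frac\alpha9e^{-\sigma(L+T)}I$ for $t\ge L+T$, and $S^{-1}$ is bounded.

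Along (14), the function $V:=\chi^\top S\chi$ satisfies
$$\dot V=-\sigma V-(\Psi^\top\chi)^2+2\epsilon\Psi^\top\chi\le-\sigma V+\epsilon^2 .$$
Integration gives the claim. ∎

**Remark 4.** The passage from excitation to uniform observability is known for constant matrices $A$ with real spectrum [9], [10]. The two-interval estimate above is a direct proof for $A^2=0$.

## V. Two Physical Examples

### A. Surface-mounted PMSM

Here $|\lambda-L_si|^2=\lambda_m^2$, with known inductance $L_s$ and magnet flux $\lambda_m$ [2]. Assumption 1 holds with
$$Q_1=I,\quad Q_2=-2L_sI,\quad Q_3=L_s^2I,\quad C=0,\quad d=-\lambda_m^2 .$$
So Lemma 1 applies, and Proposition 1 applies whenever its hypotheses on the signals hold.

Proposition 3 does not cover this motor when $\delta_i$ is unknown. Indeed, by (10) and (11), $D^2$ annihilates
$$\Phi_\lambda-2Q_1(\xi_1-\xi_7)-\nu\,[\,Q_2\ \ 0\,]\,(y_b-\xi_3-\xi_8).$$
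None of the entries involved can be deleted, so even the reduced $\Psi$ fails to be PE.

### B. Magnetic levitation system

The second example of [1] has
$$H_E=\frac{(g-q)\lambda_1^2}{2k_1}+\frac{(g+q)\lambda_2^2}{2k_2},\qquad J\ddot q=-\nabla_qH_E ,$$
with $|q|<g$. Eliminating $q$ gives $2g\lambda_1\lambda_2-k_1i_1\lambda_2-k_2i_2\lambda_1=0$. This is Assumption 1 with $Q_3=0$, $C=0$ and $d=0$. Thus $\theta_{y_b}=0$, and the reduced regressor is
$$\Psi=\operatorname{col}(\Phi_\lambda,\ 2\xi_6,\ \xi_1-\xi_7,\ 1)\in\mathbb R^7 .\tag{15}$$
The next result, proved in the Appendix, shows that the hypothesis of Proposition 3 can be met and that the change of gain is not merely a convenience.

**Proposition 4.** *Take $g=k_1=k_2=J=\nu=1$, $R=B=I$ and zero biases. There is a periodic trajectory of the system and the filters along which (15) is PE and $\epsilon\equiv0$, but (14) with $K=\gamma I$ has unbounded solutions for all sufficiently large $\gamma$.*

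This does not conflict with the simulations of [1], which use a non-scalar diagonal gain.

## VI. Conclusions and Future Work

The regression of [1] reduces to the agreement of (9) and (10), which takes two applications of the product rule. For bounded signals and exciting regressors, it yields the non-adaptive bound and, after reduction and a change of gain, an exponentially convergent adaptive observer. Two questions are left open here.

- Which inputs make the reduced regressor PE?
- Which constant matrix gains stabilize (14) along a given family of trajectories?

## Appendix: Proof of Proposition 4

For small $a>0$, take
$$\lambda=a\operatorname{col}(\cos t,\cos2t),\qquad q=\tfrac{a^2}{64}(\cos4t-4\cos2t),\qquad u=\dot\lambda+i .$$
Then $\ddot q=(\lambda_1^2-\lambda_2^2)/2$, so this is a trajectory. Start the filters on their $2\pi$-periodic solution. The residual $\epsilon$ is periodic and tends to zero, so it vanishes. Put
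$$h:=2Q_1\lambda+y_a=\operatorname{col}\big((1-q)\lambda_2,\ (1+q)\lambda_1\big).$$
By (10) and (11),
$$D^2\Phi_\lambda=\ddot h,\qquad D^3\xi_6=\dot h,\qquad D^2(\xi_1-\xi_7)=\ddot\lambda,\qquad\Phi_\lambda=\ddot\xi_6+\dot\xi_6 .\tag{16}$$

*Excitation.* A continuous periodic vector is PE if its entries are linearly independent. Suppose $\beta^\top\Psi\equiv0$, with $\beta=\operatorname{col}(\beta_1,\dots,\beta_4)$ partitioned as in (15). Applying $D^3$ gives
$$D(\beta_1^\top\ddot h+\beta_3^\top\ddot\lambda)+2\beta_2^\top\dot h+\beta_4=0 .$$
Taking the mean gives $\beta_4=0$. The even functions $h$ and $\lambda$ have real Fourier coefficients $h^{(k)},\lambda^{(k)}\in\mathbb R^2$. With $\mathrm j^2=-1$, for $k\ge1$ we obtain
$$(\mathrm jk-k^2)\big(\beta_1^\top h^{(k)}+\beta_3^\top\lambda^{(k)}\big)+2\beta_2^\top h^{(k)}=0 .$$
Imaginary and real parts give $\beta_1^\top h^{(k)}+\beta_3^\top\lambda^{(k)}=0$ and $\beta_2^\top h^{(k)}=0$.

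Now $\lambda^{(5)}=\lambda^{(6)}=0$, while $h^{(5)}$ and $h^{(6)}$ are nonzero multiples of $\operatorname{col}(0,1)$ and $\operatorname{col}(1,0)$, respectively. Hence $\beta_1=\beta_2=0$. The cases $k=1,2$ then give $\beta_3=0$.

*A sign condition.* Put $n:=\Psi/|\Psi|$. We have $\Psi^\top A\Psi=2\Phi_\lambda^\top\xi_6$. Also $|\Psi|^2=1+O(a^2)$, and $\xi_6$ equals $a$ times a fixed nonconstant trigonometric polynomial, plus $a^3$ times another. By (16) and integration by parts,
$$\mathcal I:=\int_0^{2\pi}n^\top An\,dt=-2\int_0^{2\pi}|\dot\xi_6|^2dt+O(a^4)<0$$
for small $a$. Fix such an $a$.

*Large gain.* We use a standard singular perturbation argument. Choose a smooth periodic $7\times6$ matrix $E(t)$ whose columns form an orthonormal basis of $n(t)^\perp$. One is obtained by applying Gram–Schmidt to $e_l-\Psi_le_7$, $l=1,\dots,6$, where the $e_l$ are the coordinate vectors. Write $\chi=Ev+nz$. Then (14) becomes
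$$\dot z=-\gamma|\Psi|^2z+(\dot n+A^\top n)^\top\chi,\qquad\dot v=(\dot E^\top+E^\top A)(Ev+nz).$$
For every $\gamma>0$ we have $|\chi(t)|\le e^t|\chi(0)|$, and $|\Psi|\ge1$. Hence, on $[0,2\pi]$,
$$|z(t)|\le\big(e^{-\gamma t}+O(1/\gamma)\big)|\chi(0)| .$$
As $\gamma\to\infty$, therefore, $z$ tends to zero both in $L^1[0,2\pi]$ and at $t=2\pi$. By variation of constants, the period map in the coordinates $(v,z)$ tends to $\operatorname{diag}(X,0)$, where $X$ is the period map of
$$\dot v=(\dot E^\top E+E^\top AE)v .$$
The matrix $\dot E^\top E$ is skew-symmetric, and $\operatorname{tr}(E^\top AE)=\operatorname{tr}A-n^\top An=-n^\top An$. Liouville's formula gives $\det X=e^{-\mathcal I}>1$. Thus $X$ has an eigenvalue of modulus greater than one, and so does the period map of (14) for all large $\gamma$. ∎
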